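# Data hiding in local Gibbs states: limits on learning, certification and error tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bluhm, Caro, Escudero Gutiérrez, Lee, Oufkir, Rouzé and Shin learn and certify Gibbs states of $n$-qubit $k$-local Hamiltonians from $\widetilde O(n^{2k}\beta^2/\varepsilon^4)$ copies. We prove lower bounds in three models in which their algorithms run:

1. adaptive single-qubit Pauli measurements;
2. arbitrary joint measurements after constant depolarizing noise;
3. two laboratories that each hold half of every copy, with unlimited quantum memory and classical communication.

We assume constant $k$, $\beta\ge1$, $\varepsilon\le1/128$, and $n\ge\mathrm{polylog}(\beta/\varepsilon)$.

**Learning.** For $k\ge3$, the first two models need $\widetilde\Omega(n^{2k}\beta^2/\varepsilon^4)$ copies, so all three exponents are optimal. For $k\ge6$, two laboratories can save at most a factor $\widetilde O(n^2)$.

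**Certification.** For the same values of $k$, certification needs $\widetilde\Omega(n^{2k-3/2}\beta^2/\varepsilon^4)$ copies in the first two models and $\widetilde\Omega(n^{2k-9/2}\beta^2/\varepsilon^4)$ in the third.

**Preparation errors.** Polynomially many copies suffice if the supplied state is within a small multiple of $\varepsilon^2/(\beta n^k)$ of the Gibbs state. For the same values of $k$, both tasks need superpolynomially many copies at an error that is larger by a factor $\widetilde O(n^{3/2})$, or $\widetilde O(n^{7/2})$ in the third model.

## 1 Introduction

A Gibbs state of a local Hamiltonian is determined by its local expectation values. Bluhm et al. [BCE+26] use a quantitative form of this fact. At inverse temperature $\beta$, knowing the $k$-local Pauli expectations to accuracy about $\varepsilon^2/(\beta n^k)$ fixes the state to trace-norm error $\varepsilon$. Estimating these expectations gives their learning and certification algorithms, which use $\widetilde O(n^{2k}\beta^2/\varepsilon^4)$ copies.

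This looks wasteful. There are only $O(n^k)$ parameters, and one expects a parametric problem to scale as $1/\varepsilon^2$. Classical Ising models can be learned from $O(n^2/\varepsilon^2)$ samples at any temperature [DMR20]. Moreover, the algorithms measure all $n$ qubits and then discard every correlation of order above $k$. This leads to our question:

*Can a better use of local measurements lower the cost of learning and certifying Gibbs states, or make these tasks less sensitive to errors?*

We show that there is little room for either. We construct Gibbs states that are far apart, but whose difference is hidden from Pauli measurements, from noisy measurements, or from two separated laboratories.

### 1.1 Results and Technical Overview

As in [BCE+26], $k$ is a constant and $H=\sum_{|P|\le k}h_PP$ with $|h_P|\le1$. We consider three models, defined in Section 2.1: the *Pauli model*, the *noisy model* and the *PPT model*. The last one contains all protocols of two laboratories that communicate classically. In particular, it contains all adaptive single-qubit measurements in arbitrary bases.

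In this overview, $\beta\ge1$, $\varepsilon\le1/128$, and $n$ is at least a sufficiently large power of $\log(n\beta/\varepsilon)$. Some such condition is needed, since full tomography has no dependence on $\beta$. Tildes hide powers of $\log(n\beta/\varepsilon)$.

#### 1.1.1 Learning and certifying thermal states

Our first two results are stated formally in Theorem 11.

**Result 1.** *For $k\ge3$, learning a $k$-local Gibbs state to trace-norm error $\varepsilon$ takes $\widetilde\Theta(n^{2k}\beta^2/\varepsilon^4)$ copies in the Pauli and noisy models. For $k\ge6$, it takes $\widetilde\Omega(n^{2k-2}\beta^2/\varepsilon^4)$ copies in the PPT model.*

Thus, for $k\ge3$, the sample complexity in [BCE+26, Theorem 16] is optimal up to logarithms for the measurements it uses.

**Result 2.** *For $k\ge3$, deciding whether a $k$-local Gibbs state equals a known one or is $\varepsilon$-far from it takes $\widetilde\Omega(n^{2k-3/2}\beta^2/\varepsilon^4)$ copies in the Pauli and noisy models. For $k\ge6$, it takes $\widetilde\Omega(n^{2k-9/2}\beta^2/\varepsilon^4)$ copies in the PPT model.*

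Bluhm et al. ask for the optimal sample complexity of certification. In our three models, Result 2 determines its dependence on $\beta$ and $\varepsilon$. With Pauli measurements, certification is cheaper than learning by at most $\widetilde O(n^{3/2})$, however large the constant $k$ is.

The factor $\beta^2/\varepsilon^4$ is already needed for $k=2$ in the Pauli and noisy models, and for $k=4$ in the PPT model, provided that $\beta$ is at least polylogarithmic. In these cases we obtain $\widetilde\Omega(n^3\beta^2/\varepsilon^4)$ for learning and $\widetilde\Omega(n^2\beta^2/\varepsilon^4)$ for certification.

#### 1.1.2 Tolerance to preparation errors

A device never prepares a Gibbs state exactly. The method of [BCE+26] survives a trace-norm error of order $\varepsilon^2/(\beta n^k)$. One might hope to tolerate much more by paying polynomially many extra copies. This is impossible in all three models (see Theorem 12).

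**Result 3.** *Let $k\ge3$. There are two $k$-local Gibbs states at distance at least $7\varepsilon$, and perturbations of them of size $\widetilde O(\varepsilon^2/(\beta n^{k-3/2}))$, such that distinguishing the perturbed states in the Pauli model takes $(n\beta/\varepsilon)^{\omega(1)}$ copies. The same holds in the noisy model. For $k\ge5$, it holds in the PPT model with perturbations of size $\widetilde O(\varepsilon^2/(\beta n^{k-7/2}))$.*

The perturbed states need not be Gibbs states of local Hamiltonians. If $\beta/\varepsilon\le\mathrm{poly}(n)$ and the perturbations may be larger by a factor $n^{\delta}$, for a constant $\delta>0$, the lower bound becomes $2^{n^{\Omega(1)}}$.

Noiseless joint measurements behave very differently. Hypothesis selection [BO21, Theorem 1.5] over the covering net of [BCE+26] uses $\widetilde O(n^{3k}/\varepsilon^2)$ copies and tolerates preparation error $\Omega(\varepsilon)$.

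#### 1.1.3 The construction

The main component is an Ising model whose ground states carry a sign $b$ with two properties. First, a linear function $V$ of the spins with bounded coefficients equals $\delta b$ on every ground state, for a tiny $\delta$. Second, any few spins reveal $b$ only with bias $\delta$. We take $V$ to be a sum with binary weights. The constraint $V=\pm\delta$ is enforced through a randomized table that does not disclose the sign.

Adding $V$ to the Hamiltonian biases $b$ by about $\beta\delta$. For $\delta=\varepsilon/\beta$, the state therefore moves by $\varepsilon$. An observer of a few spins sees a change of only $\varepsilon\delta=\varepsilon^2/\beta$, and needs $\beta^2/\varepsilon^4$ samples.

To turn every allowed measurement into such an observer, we store each spin as the presence or absence of one excitation in a large block. In the PPT model, the excitation is one singlet hidden among triplets. Both noise and partial transposition then act nearly as a channel that erases almost all spins.

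For the dependence on $n$, we take nearly $n$ gadgets and let a random index select the sign of the field on each. The index is stored in a Hadamard code, which spreads a strong field over many Pauli terms with bounded coefficients. For Result 3, we imitate one excitation by a signed combination, of small total weight, of states with many excitations.

### 1.2 Related work

**Learning and certifying Gibbs states.** The closest work is [BCE+26], together with its predecessor for $k=2$ [BCE+25]. Learning the coefficients of $H$ [AAKS21] requires a number of copies exponential in $\beta$ [HKT22, DL26]. Those lower bounds use different Hamiltonians with almost identical Gibbs states, so they do not apply to learning the state.

**Classical models.** Testing Ising models through their low-order moments was studied in [DDK19]. Goel, Kane and Klivans [GKK19] recover Ising parameters from noisy samples at a cost exponential in the interaction strength. Our instances for the noisy model are diagonal. Results 1–3 therefore also apply to binary Markov random fields observed through independent bit flips.

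**Restricted measurements.** Exponential lower bounds are known for other learning tasks without quantum memory [CCHL21] and with noise [CGK25]. Rubin [Rub26] proves a polynomial separation between single-copy and joint measurements for fermionic Gaussian states. We are not aware of earlier published bounds of the form $\beta^2/\varepsilon^4$ for the tasks studied here.

**Borrowed techniques.** Bounding PPT measurements by partially transposing Werner states comes from quantum data hiding [DLT02, EW02]. Our randomized table adapts Kilian's randomization [Kil88] and private circuits [ISW03]. Reducing noisy observations to random probes follows [DDF14]. The mixture argument for testing is standard [Pan08]. The duality in Lemma 7(c) is of the kind used for bounded indistinguishability [BIVW16].

### 1.3 Discussion and open problems

Our Hamiltonians are engineered and have long-range interactions. The powers of the logarithms are large, and we have not optimized them. The bounds do not cover arbitrary noiseless single-copy measurements, since each instance is diagonal in a product of one- and two-qubit bases.

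**The remaining powers of $n$.** In the Pauli model, a factor $n^{3/2}$ separates the bounds for certification and for error tolerance. For learning with $k=2$, the exponent of $n$ lies between $3$ and $4$.

**Arbitrary single-qubit bases.** Can adaptively chosen bases achieve the saving of $n^2$ that Result 1 leaves open?

## 2 Preliminaries

We write $\rho_H=e^{-\beta H}/\mathrm{Tr}[e^{-\beta H}]$. A *$k$-local Gibbs state* is such a state for a $k$-local $H$ with all $|h_P|\le1$. Multiples of the identity in $H$ are ignored. The norm $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

A learner must output a description of a state within $\varepsilon$ of $\rho_H$. A certifier knows $H_0$ and must distinguish $\rho_H=\rho_{H_0}$ from $\|\rho_H-\rho_{H_0}\|_{\rm tr}\ge\varepsilon$. It may also use copies of $\rho_{H_0}$, which count towards its cost. Both must succeed with probability at least $2/3$.

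### 2.1 Measurement models

- **Pauli model.** Each qubit is measured in the $X$, $Y$ or $Z$ basis. The order and the bases may depend on all earlier outcomes.
- **Noisy model.** Each qubit passes through the channel $\omega\mapsto(1-\gamma)\omega+\gamma I/2$, for a known constant $\gamma\in(0,1)$. An arbitrary joint measurement of all copies follows.
- **PPT model.** Alice holds the first $\lfloor n/2\rfloor$ qubits of every copy and Bob holds the rest. They may use any joint POVM whose elements stay positive when all of Bob's qubits are transposed.

By [BCE+26, Lemma 4], two $k$-local Gibbs states satisfy
$$\|\rho-\rho'\|_{\rm tr}^2\le400\beta n^k\max_{|P|\le k}|\mathrm{Tr}[P(\rho-\rho')]|.$$
It therefore suffices to estimate the local expectations to accuracy $\varepsilon^2/(800\beta n^k)$ and output any consistent Gibbs state. Random Pauli measurements [HKP20] do this with $\widetilde O(n^{2k}\beta^2/\varepsilon^4)$ copies in all three models, because noise only rescales an expectation by $(1-\gamma)^{|P|}$. A preparation error of half the required accuracy can be absorbed. These are the upper bounds quoted in Section 1.

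**Reduction from the Pauli model.** Choose $U$ with $UZU^\dagger=(X+Y+Z)/\sqrt3$. Conjugating a diagonal Hamiltonian by $U^{\otimes n}$ preserves its locality and the bound on its coefficients. Measuring any Pauli on $U|x\rangle$ gives a sign with mean $(-1)^x/\sqrt3$.

Hence a Pauli protocol on rotated diagonal states can be simulated by measuring the unrotated states in the $Z$ basis after noise $\gamma=1-1/\sqrt3$. All our states for the noisy model will be diagonal. So it suffices to treat the noisy and PPT models.

**Common notation.** Let $\Lambda$ denote the qubitwise noise in the noisy model, and the transposition of Bob's qubits in the PPT model. In both cases, the outcome probabilities on $N$ copies of $\rho$ have the form $\mathrm{Tr}[M_o\Lambda(\rho)^{\otimes N}]$ for a POVM $\{M_o\}$.

Set $\ell=1$ in the Pauli and noisy models and $\ell=2$ in the PPT model, and fix $k\ge2\ell$. Let $C$ be a sufficiently large constant depending on $k$ and $\gamma$. We call $(n,\beta,\varepsilon,\lambda)$ *admissible* if $\beta\ge1$, $0<\varepsilon\le1/128$, and $\lambda$ is an integer with
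$$\lambda\ge\max\{C,\,10k\log_2(n\beta/\varepsilon)\},\qquad \lambda^C\le\min\{n,\,\beta n^{k-2\ell}\}.\tag{1}$$
We assume this throughout, and $o(1)$ refers to $\lambda\to\infty$.

### 2.2 Amplifying terms of low weight

**Lemma 4.** *There is $c=c(k)>0$ such that the following holds for large $n$. Let $H'$ be $k$-local on $n'\le n/2$ qubits, with $|h'_P|\le cn^{k-|P|}$. Then some $n$-qubit $k$-local Gibbs state is within $e^{-cn}$ of $\rho_{H'}\otimes|0\rangle\langle0|^{\otimes(n-n')}$. Its Hamiltonian is diagonal if $H'$ is.*

*Proof:* Let $\nu=n-n'$, and let $w\in\{\pm1\}^\nu$ be the $Z$-values of the new qubits. Let $e_j(w)$ be the average of all products of $j$ distinct entries of $w$, and let $H'_j$ be the part of $H'$ of weight $j$. Define the block-diagonal Hamiltonian
$$H(w)=\sum_{j=1}^ke_{k-j}(w)H'_j+\binom\nu k(1-e_k(w))+\binom\nu{k-1}(1-e_{k-1}(w)).$$
It is $k$-local, its non-identity coefficients are at most $1$ for small $c$, and $H(1,\dots,1)=H'$. Also $\|H'_j\|_{\rm op}\le3^jcn^k$.

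Let $s$ be a majority sign of $w$, and let $u$ be the number of minority entries. Then $|e_j(w)-s^j|\le2ju/\nu$. For $1\le j\le k$ and some $c'=c'(k)>0$, we also have:

- If $s^j=1$, the products with exactly one minority entry give $1-e_j(w)\ge c'u/\nu$.
- If $s^j=-1$, the products with no minority entry give $1-e_j(w)\ge c'$.

For small $c$, there is therefore $c''=c''(k)>0$ such that $H(w)\succeq H'+c''n^k$ when $s^k=-1$, and
$$H(w)\succeq\sum_js^jH'_j+c''n^{k-1}(u+\mathbf 1_{s=-1})\qquad\text{when }s^k=1.$$
The operator $\sum_j(-1)^jH'_j=Y^{\otimes n'}(H')^TY^{\otimes n'}$ has the same spectrum as $H'$. For each $s$, at most $\nu^u$ strings have $u$ minority entries. Since $k\ge2$ and $\beta\ge1$, all blocks with $w\ne(1,\dots,1)$ together contribute at most $e^{-\Omega(n)}\mathrm{Tr}[e^{-\beta H'}]$ to the partition function. ∎

### 2.3 Circuits as quadratic penalties

For bits $x,y,z$, the polynomial $xy-2(x+y)z+3z$ vanishes if $z=xy$ and is a positive integer otherwise. Substituting $1-z$ for $z$ gives a penalty for a NAND gate. Given a NAND circuit, we introduce one bit per gate and add these penalties. The resulting quadratic polynomial vanishes exactly on correct evaluations, and it is at least the number of incorrectly evaluated gates.

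## 3 Hiding a sign

### 3.1 A classical gadget

Fix an integer $1\le R\le\lambda/2$, and put $L=256\lambda^3+1$. Take $RL$ signs $y_a$ with weights $c_a$, where each of the weights $1,2,\dots,2^{R-1}$ occurs $L$ times. Let $T(y)=\sum_ac_ay_a$. This sum is odd, and it attains the values $\pm1$ because $2^{R-1}-\sum_{i<R-1}2^i=1$.

**Lemma 5.** *Let $y$ be uniform subject to $T(y)\in\{\pm1\}$. For every set $S$ of at most $\lambda$ positions, $|\mathbb E[T(y)\mid y_S]|\le2^{-R}$.*

*Proof:* It suffices to prove the bound for a superset of $S$. Add at most one position of each weight, so that the number $L_i\ge L/2$ of remaining positions of weight $2^i$ is even. Fix $y_S$, and let $v=\sum_{a\in S}c_ay_a$. Then $v$ is odd and $|v|+1\le B:=\lambda2^R$.

Let $f$ be the probability mass function of the remaining sum under independent uniform signs. For even $x$,
$$f(x)=\frac1\pi\int_{-\pi/2}^{\pi/2}\psi(\phi)\cos(x\phi)\,d\phi,\qquad\psi(\phi)=\prod_{i<R}\cos^{L_i}(2^i\phi)\ge0.$$
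So $f$ is largest at $0$, and $f(0)\ge1/(L2^R)$. Regard $\phi$ as a random variable with density $\psi/(\pi f(0))$.

Suppose $|\phi|\ge1/(2B)$, and take the largest $i<R$ with $2^i|\phi|\le\pi/2$. Then $2^i|\phi|\ge1/(4\lambda)$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we get $\psi(\phi)\le e^{-4\lambda}$. Therefore
$$\mathbb E\phi^2\le\frac1{4B^2}+\frac{\pi^2}4L2^Re^{-4\lambda}\le\frac1{B^2}.$$
It follows that $f(\pm1-v)\ge f(0)/2$, and that
$$|f(1-v)-f(-1-v)|=2f(0)\,|\mathbb E[\sin\phi\,\sin v\phi]|\le2f(0)/B.$$
The conditional bias is this difference divided by $f(1-v)+f(-1-v)$. It is at most $2/B\le2^{-R}$. ∎

An ordinary circuit checking $T(y)=\pm1$ would display the sign on one of its wires. The next lemma avoids this. From now on, $r=\lambda^7$.

**Lemma 6.** *There are a multilinear quadratic polynomial $F$ and an affine function $V$ in $r$ variables, each with coefficients of total absolute value at most $r$, such that:*

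*(a) $F$ takes nonnegative integer values on $\{0,1\}^r$ and has a nonempty zero set $\Omega$ there.*

*(b) On $\Omega$ we have $V=2^{-R}b$, where $b:\Omega\to\{\pm1\}$ has mean zero.*

*(c) For uniform $x\in\Omega$ and $|S|\le\lambda$, we have $|\mathbb E[b(x)\mid x_S]|\le2^{-R}$.*

*Proof:* Let $M$ be the least power of two above $L2^R+1$. Consider a table with rows $j=1,\dots,\lambda+1$ and columns $a=1,\dots,RL$. Its variables are the signs $y_a$, one sign $s_j$ per row, and residues $u_{j,a},v_{j,a}\in\mathbb Z_M$. The boundary residues are fixed:
$$u_{0,a}=c_ay_a,\qquad u_{\lambda+1,a}=\mathbf 1_{a=1},\qquad v_{j,0}=v_{j,RL}=0.$$
Cell $(j,a)$ imposes the equation
$$u_{j,a}=s_ju_{j-1,a}+v_{j,a}-v_{j,a-1}\pmod M.\tag{2}$$

Write the variables in binary, and check each equation with its own NAND circuit of size $O(\log M)=O(\lambda)$. Let $F$ be the sum of all gate penalties, plus $1-o$ for each output bit $o$. The number of bits and the total coefficient size are $O(\lambda^6)$. Pad with unconstrained bits to reach $r$. Let $V=2^{-R}T(y)$, whose total coefficient size as a function of bits is at most $3L$.

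Fix any row $j^*$. Call $(s_j,v_{j,\cdot})_{j\ne j^*}$, together with the padding bits, the *free data*. Given $y$ and arbitrary free data, the rows above $j^*$ determine $u_{j,a}$ for $j<j^*$. The rows below $j^*$, read backwards, determine $u_{j,a}$ for $j\ge j^*$. Each such $u_{j,a}$ depends only on $y_a$ and the free data.

The equations of row $j^*$ can be solved for $v_{j^*,\cdot}$ exactly when their sum holds, and the solution is then unique. The sum reads
$$s_1\cdots s_{\lambda+1}T(y)=1\pmod M.$$
By the choice of $M$, this requires $T(y)=\pm1$, and then it determines $s_{j^*}$. So $\Omega$ is in bijection with pairs consisting of a string $y$ with $T(y)=\pm1$ and arbitrary free data. This proves (a) and (b), with $b=T(y)$.

For (c), assign each bit other than the padding to one cell whose circuit contains it. A set $S$ of at most $\lambda$ bits meets at most $\lambda$ columns and misses some row $j^*$. Hence $x_S$ is a function of the signs $y_a$ in those columns and of the free data for $j^*$. The free data are independent of $y$, so Lemma 5 applies. ∎

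### 3.2 Storing a bit in a block

A *site* consists of $\ell$ qubits and carries a rank-one projector $Q$. In the noisy model, $Q=|1\rangle\langle1|$. In the PPT model, Alice and Bob each hold one qubit of the site, and $Q$ projects onto the singlet. Put
$$\omega_0=\frac{I-Q}{2^\ell-1},\qquad\omega_s=(1-s)\omega_0+sQ.$$

A *block* consists of $t\ge\lambda^{19}$ sites, and $K=\sum_{j=1}^tQ_j$ counts its excitations. For $x\in\{0,1\}$, let $\tau_x$ be the maximally mixed state on the eigenspace $K=x$. Let $D=\tau_1-\tau_0$.

Set $c_0=2/\gamma$ in the noisy model and $c_0=2$ in the PPT model. Define
$$p=4c_0\lambda^2/\sqrt t,\qquad\text{so that }rp\le1/2.$$

**Lemma 7.** *The following hold.*

*(a) $\Lambda(\omega_s)$ is a state for $0\le s\le1/c_0$, and $\|\Lambda(D)\|_{\rm tr}\le p/2$.*

*(b) Some state $\widetilde\tau_1$ commutes with $\Lambda(\tau_0)$ and satisfies $\|\Lambda(\tau_1)-\widetilde\tau_1\|_{\rm tr}\le2^{-\lambda}$.*

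*(c) There is a signed measure $\pi$ on $[0,1/c_0]$, of total mass zero and total variation at most $p$, such that $D'=\int\omega_s^{\otimes t}\,d\pi(s)$ satisfies $\|\Lambda(D-D')\|_{\rm tr}\le2^{-\lambda}p$.*

*Proof:* The operator $\alpha=\Lambda(\omega_0)$ is a full-rank state that commutes with $\Lambda(Q)$. Write $\Lambda(Q)=\alpha f$, and regard $f$ as a random variable under $\alpha$. Its mean is $1$.

In the noisy model, $0\le f\le2/\gamma$. In the PPT model, let $\Phi$ project onto $(|00\rangle+|11\rangle)/\sqrt2$. Then $\alpha=(I+2\Phi)/6$ and $\Lambda(Q)=(I-2\Phi)/2$, so $f$ is uniform on $\{-1,3\}$. In both cases $|f-1|\le c_0$, so $\Lambda(\omega_s)=\alpha(1+s(f-1))$ is positive for $s\le1/c_0$.

Let $E_j$ be the $j$-th elementary symmetric polynomial in the independent variables $f_1-1,\dots,f_t-1$. Its monomials are orthogonal, so $\mathbb E|E_j|\le(c_0\sqrt t)^j$. Moreover,
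$$\Lambda(D)=\alpha^{\otimes t}E_1/t,\qquad\Lambda(\omega_s^{\otimes t})=\alpha^{\otimes t}\sum_js^jE_j.\tag{3}$$
This proves (a).

The operator $\Lambda(\tau_1)=\alpha^{\otimes t}\sum_jf_j/t$ is positive in the noisy model. In the PPT model, Hoeffding's inequality bounds the trace of its negative part by $e^{-t/8}$. Normalizing its positive part proves (b).

For (c), let $s_*=1/(2c_0\sqrt t)$. By the Markov brothers' inequality, every real polynomial $P$ of degree at most $\lambda$ satisfies
$$|P'(0)|/t\le\frac{2\lambda^2}{s_*t}\max_{[0,s_*]}|P|=p\max_{[0,s_*]}|P|.$$
The Hahn–Banach and Riesz theorems give a signed measure $\pi$ on $[0,s_*]$, of total variation at most $p$, with $\int P\,d\pi=P'(0)/t$ for all such $P$. In particular, its total mass is zero. In (3), the terms with $j\le\lambda$ integrate to $\Lambda(D)$. The others contribute at most $p\sum_{j>\lambda}2^{-j}$ in trace norm. ∎

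## 4 The hard Gibbs states

We use $g$ gadgets, each consisting of $r$ blocks, and an index register with $d$ parts. There are two parameter settings.

- **Setting I** (for Theorem 11). Let $t=\lambda^{19}$, and let $g$ be the largest power of two at most $n/\lambda^{27}$. Let $d=2\ell$ if $k\ge3\ell$, and $d=1$ otherwise.
- **Setting II** (for Theorem 12). Let $t=\lfloor n/\lambda^8\rfloor$, $g=1$ and $d=0$, so that there is no index register.

In both settings, put
$$q=g^d,\qquad m=gq,\qquad\vartheta=64\varepsilon/\sqrt g,\qquad\theta=\operatorname{artanh}\vartheta\le2\vartheta.$$
Note that $g\theta^2\le1$. Let $C_1$ be a constant, fixed in the proof of Lemma 9 independently of $C$. Choose the largest integer $R$ with
$$\Theta:=\theta2^R\le\beta n^{k-2\ell}/\lambda^{C_1}.\tag{4}$$
Then $\Theta$ is at least half of the right-hand side. By (1), $\Theta\ge2$ and $1\le R\le\lambda/2$. We apply Lemma 6 with this $R$.

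### 4.1 The index register

The register contains an index $J=(J_1,\dots,J_d)$, where each $J_e\in\{0,1\}^{\log_2g}$. For every $e$ and every $u\in\{0,1\}^{\log_2g}$, a separate NAND circuit of size $O(\log g)$ computes the sign $z^{(e)}_u=(-1)^{u\cdot J_e}$. Each circuit starts by making private copies of its inputs, so no two circuits share a quadratic monomial. All these bits are stored in the $Z$ basis.

Call the $q$ correct output strings $z$ *codewords*, and let $\operatorname{dist}(z)$ be the Hamming distance to the nearest one. The total gate penalty $F_0$ satisfies $F_0\ge\operatorname{dist}(z)$. The register and the gadgets together occupy at most $n/4$ qubits.

Let $A$ be a $g\times q$ sign matrix or the zero matrix. For $U=(u_1,\dots,u_d)$, define
$$z_U=\prod_ez^{(e)}_{u_e},\qquad\widehat A_i(U)=\frac1q\sum_JA_{iJ}(-1)^{U\cdot J},\qquad\varphi_i(z)=\sum_U\widehat A_i(U)z_U.$$
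On the codeword of $J$ we have $\varphi_i(z)=A_{iJ}$. Put $\delta_i(z)=\max\{|\varphi_i(z)|-\lambda,0\}$. We call $A$ *good* if
$$|\widehat A_i(U)|\le\lambda/\sqrt q\ \text{ for all }i,U,\qquad\sum_i\delta_i(z)\le\lambda\operatorname{dist}(z)\ \text{ for all }z.\tag{5}$$
The zero matrix is good. In Setting II, $F_0=0$, $\varphi_1=A$, and every $A$ is good.

**Lemma 8.** *In Setting I, a uniformly random sign matrix is good with probability $1-o(1)$.*

*Proof:* By Hoeffding's inequality, the first condition fails with probability at most $2me^{-\lambda^2/2}$.

Fix $z$, and write $\varphi_i(z)=\sum_JA_{iJ}w_J(z)$. Parseval's identity gives $\sum_Jw_J(z)^2=1$. So the $\varphi_i(z)$ are independent, and $\mathbb Ee^{|\varphi_i(z)|}\le2e^{1/2}\le4$. Hence
$$\mathbb Ee^{\sum_i\delta_i(z)}\le(1+4e^{-\lambda})^g\le2.$$
The second condition always holds on codewords. At distance $u\ge1$ there are at most $qn^u$ strings, and each violates it with probability at most $2e^{-\lambda u}$. A union bound and (1) finish the proof. ∎

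### 4.2 The Hamiltonians

Define the *ideal state* $\sigma_A$ by the following procedure.

1. Draw $J$ uniformly and evaluate the index circuits correctly.
2. For each $i$, independently draw $x_i\in\Omega$ with probability $(1+\vartheta A_{iJ}b(x_i))/|\Omega|$.
3. Prepare block $a$ of gadget $i$ in the state $\tau_{x_{i,a}}$, and all unused qubits in $|0\rangle$.

**Lemma 9.** *For every good $A$, there is an $n$-qubit $k$-local Gibbs state $\rho_A$ with $\|\rho_A-\sigma_A\|_{\rm tr}\le2^{-\lambda}$. In the noisy model, its Hamiltonian is diagonal.*

*Proof:* For a vector $K\in\{0,\dots,t\}^r$ of excitation numbers, let
$$G(K)=F(K)+4r\sum_aK_a(K_a-1).$$
This function vanishes on $\Omega$. Let $K_*=\max\{1,\max_aK_a\}$. If $K_*\ge2$, then $G(K)\ge-rK_*^2+2rK_*^2\ge K_*$. If $K_*=1$ and $K\notin\Omega$, then $G(K)=F(K)\ge1$. Since $|V(K)|\le rK_*$, we obtain
$$G(K)\ge1,\qquad|V(K)|\le r\min\{G(K),t\}\qquad\text{for }K\notin\Omega.\tag{6}$$

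Let $K_i=(K_{i,a})_a$ be the counting operators of gadget $i$, and let $\mu=\ln(t/(2^\ell-1))$. Define $H'$ by
$$\beta H'=\Theta\Big(2r\lambda\sum_iG(K_i)+2rt\lambda F_0-\sum_i\varphi_iV(K_i)\Big)+\mu\sum_{i,a}K_{i,a}.$$
All operators in this expression commute.

**The coefficients.** Use (5), $\mu\le\lambda$, and, in Setting I, $q=n^d/\lambda^{O(1)}$. Up to a factor $\lambda^{O(1)}\Theta/\beta$, the contributions to each Pauli coefficient are bounded as follows.

| Contribution | Weight | Bound |
|---|---|---|
| $G$, on two sites | $2\ell$ | $1$ |
| $G$ and $\mu K$, on one site | $\ell$ | $n$ |
| $F_0$, on two qubits | $2$ | $1$ |
| $F_0$, on one qubit | $1$ | $n$ |
| $\sum_i\varphi_iV(K_i)$, involving a site | $d+\ell$ | $n^{-d/2}$ |
| $\sum_i\varphi_iV(K_i)$, on the index register only | $d$ | $n^{1-d/2}$ |

Every weight $w$ in the table is at most $k$. Since $d\le2\ell$, each bound is at most $n^{2\ell-w}$. By (4), a large enough $C_1$ gives $|h'_P|\le cn^{k-|P|}$, so Lemma 4 applies.

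**The Gibbs weights.** Multiply the dimension of a block's eigenspace with $K$ excitations by $e^{-\mu K}$, and divide by $(2^\ell-1)^t$. The result is $\binom tKt^{-K}$. It equals $1$ for $K\in\{0,1\}$, and its sum over $K$ is at most $e$. We use this normalization for all blocks.

Fix a configuration of the index register. In gadget $i$, the patterns in $\Omega$ have total weight $|\Omega|\cosh(\theta\varphi_i)$. For every other pattern, (6) gives
$$-2r\lambda G+\varphi_iV\le-r\lambda+rt\delta_i.$$
So those patterns have total weight at most $e^{r-\Theta r\lambda}e^{\Theta rt\delta_i}\le e^{-3\lambda}e^{\Theta rt\delta_i}$.

If $F_0=0$, then $\varphi_i=A_{iJ}$ and $\delta_i=0$. The configurations with $F_0=0$ and all patterns in $\Omega$ have total weight at least $q|\Omega|^g$. Conditioned on them, the state is exactly the ideal state, because $\prod_i\cosh(\theta A_{iJ})$ does not depend on $J$. The other configurations with $F_0=0$ have relative weight at most $(1+e^{-3\lambda})^g-1\le e^{-2\lambda}$.

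Now suppose $F_0=u\ge1$. By (5) and $g\theta^2\le1$, the gadgets together have weight at most
$$|\Omega|^g\big(\cosh(\theta\lambda)+e^{-3\lambda}\big)^ge^{\Theta rt\sum_i\delta_i}\le|\Omega|^ge^{\lambda^2}e^{\Theta rt\lambda u}.$$
The index penalty multiplies this by $e^{-2\Theta rt\lambda u}$. A register configuration is determined by $J$ and its set of incorrectly evaluated gates, so at most $q(n+1)^u$ configurations have $F_0=u$. Summing over $u\ge1$ gives relative weight at most $e^{-2\lambda}$. Lemma 4 completes the proof. ∎

**Lemma 10.** *If two sign matrices $A,A'$ differ in $\Delta$ entries, then $\|\sigma_A-\sigma_{A'}\|_{\rm tr}\ge16\varepsilon\Delta/m$. Moreover, $\|\sigma_A-\sigma_0\|_{\rm tr}\ge8\varepsilon$.*

*Proof:* An unrestricted measurement can read $J$ and all $x_i$. Let $S_J$ be the set of rows in which $A$ and $A'$ differ in column $J$, and let $u=1/\sqrt g$. Consider the bounded observable
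$$\sin\Big(u\sum_{i\in S_J}A_{iJ}b(x_i)\Big).$$
Given $J$, its mean under $\sigma_A$ is $\operatorname{Im}(\cos u+\mathrm i\vartheta\sin u)^{|S_J|}$.

This power has modulus at least $\cos^gu\ge1/2$. Its argument lies between $|S_J|\vartheta u/2$ and $2g\vartheta u\le1$. So the conditional mean is at least $|S_J|\vartheta u/8$. Averaging over $J$ gives at least $8\varepsilon\Delta/m$.

Under $\sigma_{A'}$ the mean is the negative of that under $\sigma_A$, which proves the first claim. Under $\sigma_0$ it vanishes, so taking $A'=-A$ proves the second. ∎

## 5 Lower bounds

### 5.1 Learning and certifying Gibbs states

**Theorem 11.** *Fix one of the three models and $k\ge2\ell$, and let $(n,\beta,\varepsilon,\lambda)$ be admissible. Let $d=2\ell$ if $k\ge3\ell$, and $d=1$ otherwise. Then learning and certifying $k$-local Gibbs states require, respectively, at least*
$$\frac{n^{2k-4\ell+d+2}\,\beta^2}{\lambda^C\varepsilon^4}\qquad\text{and}\qquad\frac{n^{2k-4\ell+(d+3)/2}\,\beta^2}{\lambda^C\varepsilon^4}$$
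*copies.*

*Proof:* We use Setting I. Both bounds are below $2^{\lambda/4}$, so consider a protocol with $N\le2^{\lambda/4}$ copies.

**Reduction to erasures.** Define a classical distribution $P_A$ as follows. Draw $J,x_1,\dots,x_g$ as in the ideal state. Reveal $J$, and reveal each bit of each $x_i$ independently with probability $1/(2r)$. Let $Y_i$ record the revealed positions of $x_i$ and their values.

We claim that, for good $A$, the protocol's output on $\rho_A$ can be simulated from $N$ samples of $P_A$ with total variation error $o(1)$.

First replace $\rho_A$ by $\sigma_A$, which costs $N2^{-\lambda}$. Then apply $\Lambda$, and replace each factor $\Lambda(\tau_1)$ by $\widetilde\tau_1$. There are at most $nN$ blocks, so Lemma 7(b) bounds the cost by $(1+2^{-\lambda})^{nN}-1=o(1)$.

The states $\widetilde\tau_0:=\Lambda(\tau_0)$ and $\widetilde\tau_1$ commute and are within $1/r$ in trace norm. Extracting their common part gives states $\chi,\chi_0,\chi_1$ with
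$$\widetilde\tau_x=\Big(1-\frac1{2r}\Big)\chi+\frac1{2r}\chi_x.$$
The simulator prepares $\chi$ for an erased bit and $\chi_x$ for a revealed bit $x$. It prepares all other qubits using $J$, and then applies the POVM. Copies of $\rho_0$ are handled in the same way, using samples of $P_0$ that the simulator draws itself. This proves the claim.

**The information in one sample.** Under $P_0$, let $B(Y_i)=\mathbb E[b(x_i)\mid Y_i]$ and $\zeta=\mathbb EB(Y_i)^2$. Then $\mathbb EB(Y_i)=0$ and
$$\frac{dP_A}{dP_0}=\prod_i\big(1+\vartheta A_{iJ}B(Y_i)\big).\tag{7}$$
More than $\lambda$ bits of $x_i$ are revealed with probability at most $2^{-\lambda}$. So Lemma 6(c) gives $\zeta\le4^{-R}+2^{-\lambda}\le2\theta^2/\Theta^2$. Consequently,
$$g\vartheta^2\zeta\le\iota:=\frac{8(64\varepsilon)^4}{g\Theta^2}\le\frac1{g\Theta^2}.\tag{8}$$

**Learning.** Let $A$ be a uniformly random sign matrix. Given the learner's output, choose the sign matrix whose ideal state is closest to it. By Lemmas 8–10, this matrix differs from $A$ in fewer than $m/4$ entries with probability at least $2/3-o(1)$.

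A Hamming ball of radius $m/4$ has measure at most $e^{-m/8}$. By Fano's inequality, the samples therefore carry at least $m/16-\ln2$ nats of information about $A$.

On the other hand, bounding the relative entropy of each factor in (7) by its $\chi^2$-divergence gives $D_{\rm KL}(P_A\|P_0)\le\iota$. So the samples carry at most $N\iota$ nats, and
$$N=\Omega(m/\iota)=\Omega(g^{d+2}\Theta^2/\varepsilon^4).$$

**Certification.** Take $\rho_0$ as the target. Every good sign matrix satisfies $\|\rho_A-\rho_0\|_{\rm tr}\ge7\varepsilon$. So a certifier distinguishes $P_0^{\otimes N}$ from $\mathbb E_AP_A^{\otimes N}$ with advantage $1/3-o(1)$.

Let $A,A'$ be independent uniform sign matrices, and put $W_J=\vartheta^2\zeta\sum_iA_{iJ}A'_{iJ}$. Then $|W_J|\le\iota\le1$, so $e^{W_J}\le1+W_J+\iota^2$. By (7), the $\chi^2$-divergence of the mixture from $P_0^{\otimes N}$ satisfies
$$\begin{aligned}1+\chi^2&=\mathbb E_{A,A'}\Big(\frac1q\sum_J\prod_i(1+\vartheta^2\zeta A_{iJ}A'_{iJ})\Big)^N\\&\le\mathbb E_{A,A'}\exp\Big(N\iota^2+\frac Nq\sum_JW_J\Big)\le\exp\Big(N\iota^2+\frac{N^2\iota^2}{2m}\Big).\end{aligned}$$

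We have $\iota\sqrt m\le1$. For $d=1$ this follows directly from (8). For $d=2\ell$ it follows from (8) and $\Theta\ge n^{\ell/2}$, which holds because $k\ge3\ell$.

Thus $N\le\sqrt m/(100\iota)$ would give $\chi^2\le0.02$, and hence total variation distance below $0.1$. We conclude that
$$N=\Omega(\sqrt m/\iota)=\Omega(g^{(d+3)/2}\Theta^2/\varepsilon^4).$$

Substituting $g\ge n/(2\lambda^{27})$ and $\Theta\ge\beta n^{k-2\ell}/(2\lambda^{C_1})$ proves both bounds. ∎

Results 1 and 2 follow by taking the smallest $\lambda$ allowed in (1).

### 5.2 Preparation errors

**Theorem 12.** *Fix one of the three models and $k\ge2\ell$, and let $(n,\beta,\varepsilon,\lambda)$ be admissible. There are $k$-local Gibbs states $\rho_0,\rho_1$ with $\|\rho_0-\rho_1\|_{\rm tr}\ge7\varepsilon$, and states $\widetilde\rho_0,\widetilde\rho_1$ with*
$$\|\widetilde\rho_j-\rho_j\|_{\rm tr}\le\frac{\lambda^C\varepsilon^2}{\beta\,n^{k-2\ell+1/2}}\qquad(j=0,1),$$
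*such that distinguishing $\widetilde\rho_0$ from $\widetilde\rho_1$ with success probability $2/3$ requires more than $2^{\lambda/2}$ copies.*

*Proof:* We use Setting II, with $A=0$ and $A=1$. Lemmas 9 and 10 give $\rho_0,\rho_1$ and their distance. We omit the qubits in state $|0\rangle$ from the notation.

Expanding $\tau_x=\tau_0+xD$ in every block gives
$$\sigma_1-\sigma_0=\vartheta\sum_{S\subseteq[r]}b_S\,D^{\otimes S}\otimes\tau_0^{\otimes([r]\setminus S)},\qquad b_S=\mathbb E_{x\in\Omega}\Big[b(x)\prod_{a\in S}x_a\Big].$$
By Lemma 6, $b_\emptyset=0$ and $|b_S|\le2^{-R}$ for $|S|\le\lambda$. For every $S$ we have $|b_S|\le1$.

Let $\Xi$ be the same sum with $D$ replaced by the operator $D'$ of Lemma 7(c). Both $\Lambda(D)$ and $\Lambda(D')$ have trace norm at most $p$, and $\Lambda(\tau_0)$ is a state. Replacing one factor at a time, and using $rp\le1/2$, we get
$$\|\Lambda(\sigma_1-\sigma_0-\Xi)\|_{\rm tr}\le2^{-\lambda}\sum_S|S|p^{|S|}=2^{-\lambda}rp(1+p)^{r-1}\le2^{-\lambda}.\tag{9}$$

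The operator $\Xi$ is an integral of product states $\bigotimes_a\omega_{s_a}^{\otimes t}$, with all $s_a\le1/c_0$, against a signed measure of total mass zero. Call the total variation of this measure $2\eta$. Then
$$2\eta\le\vartheta\sum_S|b_S|p^{|S|}\le2rp\,\vartheta\,(2^{-R}+2^{-\lambda})\le\frac{4rp\,\vartheta\theta}{\Theta}\le\frac{\lambda^{O(1)}\varepsilon^2}{\beta n^{k-2\ell+1/2}}.\tag{10}$$

Splitting the measure into its positive and negative parts gives $\Xi=\Xi_+-\Xi_-$. Both operators are positive and have trace $\eta$. By Lemma 7(a), they remain positive under $\Lambda$. Define
$$\widetilde\rho_0=\frac{\sigma_0+\Xi_+}{1+\eta},\qquad\widetilde\rho_1=\frac{\sigma_1+\Xi_-}{1+\eta}.$$
Then $\|\widetilde\rho_j-\rho_j\|_{\rm tr}\le2\eta+2^{-\lambda}$, which is within the claimed bound by (1) and (10).

By (9), $\|\Lambda(\widetilde\rho_1)-\Lambda(\widetilde\rho_0)\|_{\rm tr}\le2^{-\lambda}$. By Lemma 7(b), $\|\Lambda(\widetilde\rho_j)\|_{\rm tr}\le(1+2^{-\lambda})^r$. Hence, for $N\le2^{\lambda/2}$,
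$$\|\Lambda(\widetilde\rho_1)^{\otimes N}-\Lambda(\widetilde\rho_0)^{\otimes N}\|_{\rm tr}\le N2^{-\lambda}(1+2^{-\lambda})^{rN}=o(1).$$
So every allowed protocol has advantage $o(1)$. The same estimate holds if some of the $N$ copies are reference copies of $\rho_0$, after replacing them by $\sigma_0$. ∎

A learner or certifier that tolerates this preparation error would distinguish $\widetilde\rho_0$ from $\widetilde\rho_1$. Taking $\lambda=\lceil\log_2^2(n\beta/\varepsilon)\rceil$ gives Result 3. Taking $\lambda$ to be a small power of $n$ gives the bound $2^{n^{\Omega(1)}}$ stated after it.
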